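# The Exact Logarithmic Regret of Two-Player Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner plays $K$ episodes of an unknown zero-sum Markov game against an arbitrary opponent, and its regret is measured against the value of the game. We determine the optimal regret, including the leading constant, for almost every tabular game with Bernoulli rewards. Moves may be turn-based or simultaneous, and the transition graph is arbitrary and need not be known. The optimal regret is $(c_{\exp}+c_{\rm mix})\log K$. The first constant is the value of a max–min exploration problem in which the opponent decides what the learner gets to see. The second is the cost of playing a mixed equilibrium against a better-informed opponent, and equals the sum of the positive eigenvalues of an explicit matrix. One algorithm attains this bound, and no consistent algorithm improves on it outside a null set of games.

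## 1 Introduction

Worst-case regret bounds for Markov games grow like $\sqrt K$, but a fixed game can be much easier. Dou, Yang, Wang and Du [1] gave bounds for turn-based games that are logarithmic in $K$ and inversely proportional to a minimal gap. They noted that their gaps have no counterpart for the mixed strategies of simultaneous-move games.

For a single agent, the theorems of Lai and Robbins [2] and Graves and Lai [3] go further and identify the best possible coefficient of $\log K$. A corresponding theorem for Markov games faces two obstacles. First, the opponent can block exploration. She may keep parts of the game hidden forever, or answer a bad move so mildly that it is hard to recognize as bad. Second, a mixed equilibrium is never learned exactly, and an opponent who knows the game can exploit the remaining error.

This paper proves such a theorem. Its contributions are as follows.

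- We define a finite constant $c(\theta)=c_{\exp}(\theta)+c_{\rm mix}(\theta)$ and give an algorithm with regret at most $(c(\theta)+o(1))\log K$ against every opponent, in every generic game $\theta$ (Theorem 1).
- We prove a matching lower bound for almost every game (Theorem 2). "Almost every" holds separately for each transition graph, so sparse and deterministic transitions are included.
- For turn-based games $c_{\rm mix}=0$, and $c_{\exp}$ is the exact coefficient. It can be arbitrarily large even when all equilibrium gaps are bounded below (Proposition 1).

Technically, the exploration term is attained by solving a ratio game between regret and evidence in each episode. The mixing term is attained by a gradient method whose potential function matches the strategy of an insider trader. The results are asymptotic. The algorithm knows $K$, and its first two phases enumerate policies, so we make no claim of computational efficiency.

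## 2 Related Works

**Instance-optimal regret for one agent.** Exact constants are known for bandits, MDPs and general decision problems [2–6]. We borrow three ideas: estimating and then verifying [6, 7], running an online learner over alternative models [8], and rewarding visits to unknown parts of the model [9].

**Regret against the value of a game.** For Markov games, $\widetilde O(\sqrt K)$ regret is attainable with observed [10] and unobserved [11] opponent actions. For matrix games with bandit feedback, Maiti, Jamieson and Ratliff [12] obtained $O(\log^2K)$ in the $2\times2$ case by adjusting an estimated equilibrium in response to the opponent's actions. Our third phase builds on this idea. Ito et al. [13] obtained $O(\log K)$ against the pure maximin value, and Zhang [14] obtained $O(\log^2K)$ for all matrix games. Unlike ours, the last result covers degenerate matrices. The results of [12–14] concern one-step games and do not identify the optimal constant.

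**Informed opponents.** Our lower bound is in the tradition of repeated games with incomplete information [15]. Its opponent is modeled on the insider of Kyle [16], who here hides behind her own randomization as in [17]. The almost-everywhere form of the bound follows Rissanen [18]. The monitor in our algorithm combines Page's CUSUM statistic [19] with coin betting [20].

## 3 Preliminaries and Notations

**Setting.** The finite state space has layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, followed by a terminal state. At state $s$, the learner (the max-player) and the opponent simultaneously choose actions $a$ and $b$ from finite sets depending on $s$. The game is turn-based if one of these sets is a singleton at each state.

A triple $e=(s,a,b)$ produces a Bernoulli reward with mean $r_e\in(0,1)$ and an independent next state drawn from $P_e$. Here $P_e$ is any distribution on a known subset of the next layer, possibly the whole layer. The parameter $\theta=(r_e,P_e)_e$ is unknown. We write $p^\theta_e$ for the law of the outcome $o=(\text{reward},\text{next state})$. States, actions and rewards are public.

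A *face* is the set of games with given supports of all the $P_e$. *Almost every* means Lebesgue-almost every on each face.

**Policies.** A history is the sequence of states and actions in the current episode. A policy is a mixture of pure maps from histories to actions, or equivalently a behavior policy. For policies $\pi$ of the learner and $\nu$ of the opponent, let $V^{\pi,\nu}$ be the expected return and $d^{\pi,\nu}(e)$ the probability of playing $e$. Both are bilinear. Put
$$V^*=V^*(\theta)=\max_\pi\min_\nu V^{\pi,\nu},\qquad \Delta(\pi,\nu)=V^*-V^{\pi,\nu}.$$
The value from state $s$ is $V^*_s$, and $\pi^{\rm u}$ is the uniform policy.

Players may also use the rewards of the current episode. When one player ignores these rewards, they serve the other only as a random device. In a fixed game, the states and actions then have the law given by some pair of policies.

**Regret.** An algorithm maps $K$ and the public past to an action distribution. By Kuhn's theorem this includes private randomization. Its regret is
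$$\mathrm{Regret}_K(\theta)=\sup_{\text{opponents}}\ \mathbb E\big[KV^*-\text{total reward in }K\text{ episodes}\big].$$
The opponent knows $\theta$, the algorithm and the past. An algorithm is *consistent at* $\theta$ if $\mathrm{Regret}_K(\theta)\le K^{o(1)}$, and *consistent* if this holds for almost every $\theta$.

**Two standard facts.**

(F1) [21] The matrices with a unique equilibrium form an open dense set. Its complement is semialgebraic, hence null. Let $Q$ have unique equilibrium $(x,y)$, value $v$ and supports $I,J$. Then $|I|=|J|$, and actions outside the supports are strictly worse replies. The system $Q_{IJ}y=v\mathbf 1$, $\mathbf 1^\top y=1$ is nonsingular in $(y,v)$, as is its counterpart for $x$. Hence nearby matrices have a unique equilibrium with the same supports, it varies smoothly, and $dv=x^\top(dQ)y$.

(F2) [22] Projected online gradient descent with step $\alpha$ on a convex set of diameter $d$ has regret at most $d^2/(2\alpha)+(\alpha/2)\sum|\text{gradient}|^2$ on every prefix.

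**Generic games.** A *restriction* $R$ allows each player a nonempty set of actions at each history. There are finitely many restrictions. Backward induction gives a stage matrix at each history and a value $V_R$. If all stage matrices have unique equilibria, the *path* of $R$ is the set of triples that these equilibria play with positive probability. We call $\theta$ **generic** if

- every stage matrix of every restriction has a unique equilibrium, and
- restrictions with different paths have different values.

**Lemma 1.** *Almost every game is generic. In any restriction of a generic game, all pairs of optimal policies induce the same law of play.*

For the unrestricted game, let $(x^*_s,y^*_s)$ be the stage equilibria, $I_s,J_s$ their supports, $\mathcal E^*$ the path, and $d^*$ the visit probabilities of triples and states.

**The exploration constant.** Define
$$\mathrm{Alt}(\theta)=\{\theta':\ \theta'=\theta\text{ on }\mathcal E^*,\ V^*(\theta')>V^*(\theta)\},\qquad k_{\theta'}(e)=\mathrm{KL}(p^\theta_e\|p_e^{\theta'}),$$
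$$\mathrm{Info}(\pi,\nu)=\inf_{\theta'\in\mathrm{Alt}(\theta)}\sum_e d^{\pi,\nu}(e)k_{\theta'}(e),$$
with $0\cdot\infty=0$. Moving $\theta'$ slightly toward $\theta$ shows that alternatives with finite $k_{\theta'}$ suffice. Put
$$\boxed{\,c_{\exp}(\theta)=\sup_{\nu\text{ optimal}}\ \inf_{\pi:\ \mathrm{Info}(\pi,\nu)>0}\ \frac{\Delta(\pi,\nu)}{\mathrm{Info}(\pi,\nu)}\,}$$
and $c_{\exp}=0$ if $\mathrm{Alt}(\theta)$ is empty. The supremum is over all minimax policies of the opponent, including those that are not subgame perfect. If she has only one action at each state, this is the Graves–Lai program.

**The mixing constant.** Let $\vartheta\in\mathbb R^p$ be affine coordinates for $(r_e,P_e)_{e\in\mathcal E^*}$ within the face. At path states, the $I_s\times J_s$ stage matrices $Q_s$ and their equilibria $x_s,y_s$ are locally smooth functions of $\vartheta$. Let $X_s,Y_s$ be the Jacobians of $x_s,y_s$.

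Let $\mathcal I=\sum_e d^*(e)\mathcal I_e$, where $\mathcal I_e$ is the Fisher information of $p_e$ about $\vartheta$. Let $w=(w_s)$ range over families of zero-sum vectors $w_s\in\mathbb R^{J_s}$ indexed by path states. For $\xi\in\mathbb R^p$, define
$$w^\top\mathcal Jw=\sum_sd^*(s)\sum_{b\in J_s}\frac{w_s(b)^2}{y_s(b)},\qquad M(\xi,w)=\sum_sd^*(s)\,(X_s\xi)^\top Q_s\,(w_s-Y_s\xi).$$
Then
$$\boxed{\,c_{\rm mix}(\theta)=\text{the sum of the positive eigenvalues of }M\text{ in the inner product }\mathcal I\oplus\mathcal J.\,}$$
To second order, $M$ is the loss of a learner who plays the equilibrium for $\vartheta$ when the truth is $\vartheta+\xi$ and the opponent shifts her strategy by $w$. The inner product measures how quickly these changes can be detected. If the equilibrium is pure on its path, as in generic turn-based games, then $c_{\rm mix}=0$.

Write $M(\xi,w)=\xi^\top A\xi+w^\top U\xi$ with $A$ symmetric. The next lemma supplies both players' strategies.

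**Lemma 2.** *There is a linear map $L$, continuous in $\vartheta$, with the following properties. Let $S$ be the symmetric matrix of $\xi\mapsto M(\xi,L\xi)$, and let $\Sigma_*=(\mathcal I+L^\top\mathcal JL)^{-1}$. Then $S\succeq0$ and $\operatorname{tr}(S\Sigma_*)=c_{\rm mix}$. For $\varepsilon>0$, the matrices*
$$\Lambda=2S+2\varepsilon\mathcal I,\qquad F=(2A+L^\top U+2\varepsilon\mathcal I)\mathcal I^{-1}$$
*satisfy*
$$\xi^\top(\tfrac12\Lambda+A-F\mathcal I)\xi=-\varepsilon\,\xi^\top\mathcal I\xi,\qquad \tfrac12\operatorname{tr}\big[\Lambda^{-1}(F\mathcal IF^\top+U^\top\mathcal J^{-1}U)\big]\le c_{\rm mix}+p\varepsilon.\tag{1}$$

**Mathematical notations.** We write $\ell=\log K$, and $\mathbf 1_b$ for a coordinate vector. Positive constants $C,\kappa$ may change between lines. They depend on the game and on fixed auxiliary choices, but not on $K$ or the opponent. All $o(1)$ terms are uniform over opponents. Counts are rounded up.

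## 4 Regret Upper Bound

**Theorem 1 (Main Theorem 1: Upper Bound).** *The algorithm below satisfies, for every generic $\theta$,*
$$\limsup_{K\to\infty}\frac{\mathrm{Regret}_K(\theta)}{\log K}\le c(\theta):=c_{\exp}(\theta)+c_{\rm mix}(\theta)<\infty.$$

Set $\varepsilon=\ell^{-0.01}$, $\rho=\ell^{-0.44}$ and $n_0=\ell^{0.9}$. The algorithm runs *trials*, each consisting of Phases A, B and C. When a trial aborts, a new one starts from scratch in the next episode. Besides the rules below, a trial aborts whenever a prescribed object is undefined. We write $\mathrm{Reg}_A,\mathrm{Reg}_B,\mathrm{Reg}_C$ for the regret incurred in the three phases.

In Phases A and B, a triple becomes *known* after the episode of its $n_0$-th sample. Its estimate $\hat\theta_e$ is then frozen at the empirical mean reward and transition frequencies. Unknown triples carry an arbitrary default.

An estimate is *accurate* if it is within $\rho$ of $\theta_e$ in the sup norm. By Hoeffding's inequality, a phase produces an inaccurate estimate with probability at most $C\exp(-\ell^{0.02})$. For large $K$, an empirical estimate within $3\rho$ of $\theta_e$ has the correct support.

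### 4.1 First Step: Find the Equilibrium Path or Make a Profit

Given a set $\mathcal K$ of triples, define safety by backward induction. The terminal state is safe. An action $b$ is safe at $s$ if, for every $a$, the triple $(s,a,b)$ lies in $\mathcal K$ and all its successors of positive probability are safe. A state is safe if it has a safe action. The restriction $R(\mathcal K)$ confines the opponent to safe actions at safe states and imposes nothing else.

**Lemma 3.** *For generic $\theta$ there is $\eta_0>0$ with the following property. Suppose some $\nu$ has $\max_\pi V^{\pi,\nu}\le V^*+\eta_0$ and $d^{\pi^{\rm u},\nu}(e)\le\eta_0$ for all $e\notin\mathcal K$. Then $s_1$ is safe, and $R(\mathcal K)$ has value $V^*$ and path $\mathcal E^*$.*

> **Phase A** lasts $n_1=\ell^{1.2}$ episodes. Let $\gamma=\ell^{-1/4}$, let $\Pi$ be the set of the learner's pure policies, and let $\pi_1=\pi^{\rm u}$.
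>
> 1. In episode $t$, with probability $\gamma$ play a uniform $i\in\Pi$ and set $\hat u_t=(|\Pi|/\gamma)(\text{return})\mathbf 1_i$. Otherwise play $\pi_t$ and set $\hat u_t=0$.
> 2. Let $\pi_{t+1}$ be the projection of $\pi_t+\sqrt{\gamma/n_1}\,\hat u_t$ onto the simplex over $\Pi$.
> 3. At the end, form $R(\mathcal K)$ under $\hat\theta$, where $\mathcal K$ is the known set. Abort unless $s_1$ is safe and the stage equilibria at safe states are unique. Record the path $\hat{\mathcal E}$ and the value $\hat v$.

**Lemma 4.** *Let $\mathcal W$ be the event that all estimates of Phase A are accurate, but the phase does not end with $\hat{\mathcal E}=\mathcal E^*$. Then $\mathbb E\,\mathrm{Reg}_A\le o(\ell)-\kappa n_1\mathbb P(\mathcal W)$.*

### 4.2 Second Step: Verify the Path at the Optimal Price

Let $\widehat{\rm Alt}$ be the set of games $\theta'$ that are within $3\rho$ of $\hat\theta$ on $\hat{\mathcal E}$ and have $V^*(\theta')\ge\hat v+\varepsilon$. Put $g_{\theta'}(e,o)=-\log\max\{p_e^{\theta'}(o),\varepsilon\}$. Let $\mathcal C$ be the closed convex hull of these vectors over $\theta'\in\widehat{\rm Alt}$. The *evidence* of an episode against $g\in\mathcal C$ is
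$$z(g)=\sum_{\text{steps }(e,o)\text{ with }e\text{ known}}\big[\log p_e^{\hat\theta}(o)+g(e,o)\big].$$

> **Phase B** is skipped if $\widehat{\rm Alt}$ is empty. Otherwise, discard the samples of unknown triples, choose $g_1\in\mathcal C$, and put $n_2=\ell^{1.1}$. In episode $t$:
>
> 1. Find the least $\lambda\ge0$ for which some $\pi$ satisfies
> $$\max_\nu\ \mathbb E_{\hat\theta}^{\pi,\nu}\Big[\hat v-\text{return}-\lambda z(g_t)-\varepsilon^{-1}\mathbb 1\{\text{an unknown triple is played}\}\Big]\le-\varepsilon,\tag{2}$$
> and play that $\pi$.
> 2. Obtain $g_{t+1}\in\mathcal C$ by a projected gradient descent step of size $n_2^{-1/2}$ on the observed affine function $z_t$.
> 3. If $\inf_{\theta'\in\widehat{\rm Alt}}\sum_{i\le t}z_i(g_{\theta'})\ge\ell$, go to Phase C. Otherwise, abort if $t=n_2$.

**Lemma 5.** *For generic $\theta$ we have $c_{\exp}<\infty$. Fix $\delta>0$, and suppose Phase A ended with accurate estimates and $\hat{\mathcal E}=\mathcal E^*$. Then, conditionally on Phase A,*
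$$\mathbb E\,\mathrm{Reg}_B\le(c_{\exp}+\delta+o(1))\ell-(\ell/\varepsilon)\,\mathbb P(\text{Phase B aborts}).$$

### 4.3 Third Step: Track the Equilibrium

In this phase, the supports $I_s,J_s$, the coordinates $\vartheta$ and the maps $Q_s,x_s,y_s,X_s$ refer to $\hat{\mathcal E}$. Let $\hat\vartheta$ be the estimate from Phase A, and compute $\Lambda,F$ from Lemma 2 at $\hat\vartheta$.

Put $\hat y_s=y_s(\hat\vartheta)$. By (F1), for each $j\in J_s$ there is a unique zero-sum $u_{sj}\in\mathbb R^{I_s}$ with
$$u_{sj}^\top Q_s(\hat\vartheta)\mathbf 1_b=\mathbb 1\{b=j\}-\hat y_s(j)\qquad(b\in J_s).$$
Adding $u_{sj}$ to a strategy is a bet that the opponent overplays $j$. The stake is given by $f(m)=\varepsilon^2\min\{1,K^{-2}\exp(\varepsilon^2m)\}$.

> **Phase C** starts with $\vartheta=\hat\vartheta$ and counters $m_{sj}=0$. Its episodes are numbered $t=t_0,t_0+1,\dots$, where $t_0=\ell^{1.5}$.
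>
> 1. At state $s$, play $x_s(\vartheta)+\sum_jf(m_{sj})u_{sj}$. Observe $e=(s,a,b)$ and $o$.
> 2. If $b\in J_s$, set $G=F\nabla_\vartheta\log p_e^\vartheta(o)+X_s(\vartheta)^\top Q_s(\vartheta)\mathbf 1_b$ and update
> $$\vartheta\leftarrow\mathrm{Proj}\big(\vartheta+\Lambda^{-1}G/t\big),\qquad m_{sj}\leftarrow\big(m_{sj}+\mathbb 1\{b=j\}-\hat y_s(j)-2\varepsilon^2\big)_+\quad(j\in J_s).$$
> The projection is in the $\Lambda$-norm, onto the parameters within $3\rho$ of $\hat\vartheta$.
> 3. If $b\notin J_s$, record an *exit* and make no further updates in this episode. Finish it with a pure policy chosen by EXP3 [23], using one copy for each next state, tuned for $\ell/\varepsilon$ rounds.
> 4. *Alarm.* After an episode, abort if some counter exceeds $\ell/\varepsilon^3$ or there have been $\ell/\varepsilon$ exits.
> 5. *Audit.* After $\ell^2$ episodes, abort unless each $e\in\hat{\mathcal E}$ has at least $\ell^{1.9}$ samples from this phase, and the estimate from the first $\ell^{1.9}$ is within $2\rho$ of $\hat\theta_e$.

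Call the output of Phase A *close* if $\hat\theta$ is within $3\rho$ of $\theta$ on $\hat{\mathcal E}$. In that case, restrict both players to $\hat{\mathcal E}$ in the true game. By genericity and (F1), for large $K$ this restriction has the same equilibrium supports under $\theta$ as under $\hat\theta$. So its path is $\hat{\mathcal E}$, its value is $W=\hat v+O(\rho)$, and the maps above have bounded derivatives. By genericity, $W=V^*$ exactly when $\hat{\mathcal E}=\mathcal E^*$.

**Lemma 6.** *Condition on the start of Phase C, and suppose the output of Phase A is close.*

*(a) If $W>V^*$, then $\mathbb E\,\mathrm{Reg}_C\le C\ell/\varepsilon$.*

*(b) If $W=V^*$, then $\mathbb E\,\mathrm{Reg}_C\le(c_{\rm mix}+o(1))\ell-\kappa(\ell/\varepsilon)\mathbb P(\text{alarm})$. If the estimates on $\hat{\mathcal E}$ are also accurate, an abort without an alarm has probability $o(1)$.*

### 4.4 Final Step: Proof of Theorem 1

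Let the last trial run past episode $K$, against $y^*$, until it aborts or its Phase C has lasted $K$ episodes. This can only increase the expected regret. At most one trial does not abort.

Fix $\delta>0$ and put $\bar c=c(\theta)+2\delta$. We show that for large $K$, conditionally on the start of any trial,
$$\mathbb E\big[\text{regret of the trial}+\bar c\,\ell\,\mathbb 1\{\text{abort}\}\big]\le\bar c\,\ell.\tag{3}$$
Phase A contributes $o(\ell)-\kappa\ell^{1.2}\mathbb P(\mathcal W)$. We bound the rest of the left side conditionally on Phase A.

*Case 1: the estimates are accurate and $\hat{\mathcal E}=\mathcal E^*$.* Lemmas 5 and 6(b) give $(c(\theta)+\delta+o(1))\ell$, because $\kappa\ell/\varepsilon\ge\bar c\,\ell$.

*Case 2: $\mathcal W$ occurs.* If Phase A did not abort, then by (F1) $\hat{\mathcal E}$ is the true path of $R(\mathcal K)$. Only the opponent is restricted there, so $W=V_{R(\mathcal K)}>V^*$. By Lemma 6(a), the rest is at most $Hn_2+C\ell/\varepsilon+\bar c\,\ell=o(\ell^{1.2})$. The negative term from Phase A pays for it.

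*Case 3: some estimate is inaccurate.* This has probability at most $C\exp(-\ell^{0.02})$, so it suffices to bound the rest by $C\ell^2$. Phase B costs at most $Hn_2$. For Phase C there are three possibilities.

- If the output is not close, Hoeffding's inequality shows that the audit is passed with probability at most $C\exp(-\ell^{1.02})\le1/K$.
- If it is close and $W\ge V^*$, Lemma 6 applies.
- If it is close and $W<V^*$, then $\theta\in\widehat{\rm Alt}$ for large $K$, since $W$ takes finitely many values. The process $\exp\sum_{i\le t}z_i(g_\theta)$ is a nonnegative supermartingale. By Ville's inequality, Phase C starts with probability at most $1/K$.

This proves (3). Each trial therefore has expected regret at most $\bar c\,\ell$ times the probability that it does not abort. Summing over trials gives $\mathrm{Regret}_K(\theta)\le\bar c\,\ell$. ∎

## 5 Regret Lower Bound

**Theorem 2 (Main Theorem 2: Lower Bound).** *Every consistent algorithm satisfies, for almost every $\theta$,*
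$$\limsup_{K\to\infty}\frac{\mathrm{Regret}_K(\theta)}{\log K}\ge c_{\exp}(\theta)+c_{\rm mix}(\theta).$$

The algorithm of Theorem 1 is consistent, so it attains equality almost everywhere.

### 5.1 First Step: Localization

Call $\theta$ *good* if, for every set of triples, the algorithm is consistent at almost every game obtained by changing $\theta$ on that set. By Fubini's theorem, almost every game is good.

Fix a rational $c_0$ and an integer $K_0$. Let $\mathcal F$ be the set of good games with $\mathrm{Regret}_K\le c_0\ell$ for all $K\ge K_0$. It is measurable, because $\mathrm{Regret}_K$ is a supremum of continuous functions. It suffices to prove $c(\theta^\circ)\le c_0$ for almost every $\theta^\circ\in\mathcal F$.

Write $\theta^\circ=(\vartheta^\circ,\psi^\circ)$ for the parameters on and off its path. There are finitely many possible paths. So, by Fubini's theorem again, we may assume that $\theta^\circ$ is generic and that
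$$Z=\{\vartheta:\ |\vartheta-\vartheta^\circ|\le\eta^2,\ (\vartheta,\psi^\circ)\in\mathcal F\}$$
has positive measure for every $\eta>0$.

Draw $\vartheta$ uniformly from $Z$, with $\eta$ small, and let the game be $\theta=(\vartheta,\psi^\circ)$. It has the same path and supports as $\theta^\circ$. The objects $x^*,y^*,d^*,X_s,Y_s,L,\Sigma_*,c_{\exp},c_{\rm mix}$ are evaluated at $\theta^\circ$. The constants $C,\kappa$ below do not depend on $\eta$.

A step is *on path* if all earlier triples of its episode lie in $\mathcal E^*$. A *deviation* is an on-path step at which the learner plays $a\notin I_s$. Fix $c'\in(0,c_{\exp})$, or $c'=0$ if $c_{\exp}=0$.

**Lemma 7.** *In the game $\theta^\circ$ there are an optimal policy $\nu^\circ$, a constant $\kappa_1>0$ and a vector $\bar k$ with the following properties. If $c'=0$, then $\bar k=0$. Otherwise $\bar k$ is a convex combination of finitely many finite vectors $k_{\theta^i}$ with $\theta^i\in\mathrm{Alt}(\theta^\circ)$. For every deviation at a state $s$ and every continuation against $\nu^\circ$,*
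$$V_s^*-\mathbb E[\text{remaining return}]\ge c'\,\mathbb E\sum_{\text{remaining }e}\bar k(e)+3\kappa_1,\tag{4}$$
*where "remaining" includes the deviating step.*

### 5.2 Second Step: An Insider Opponent

After a deviation, the opponent follows $\nu^\circ$ for the rest of the episode. At an on-path step in state $s$, let $x$ be the learner's action distribution. Let $m$ and $\Sigma$ be the posterior mean and covariance of $\vartheta$ given the public past. There are two kinds of on-path step.

*Punishing step: $|x-x^*_s|>\eta$.* She plays $(1-\eta)y_s(\vartheta)+\eta\mathbf 1_b$, where $b\in J_s$ minimizes $x_{I_s}^\top Q_s(\vartheta^\circ)\mathbf 1_b$.

*Calm step: $|x-x_s^*|\le\eta$.* She plays $y_s(\vartheta)+v$, where
$$v=(L_s-Y_s)(\vartheta-m)+v_0.$$
The zero-sum vector $v_0$ and a scalar $\beta$ are functions of the public past, chosen so that
$$\mathbb E[Q_s(\vartheta)v\mid\text{past}]=-\beta\mathbf 1.$$
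By (F1) this system has a unique solution. Since $\vartheta-m$ is centered, $|v_0|+|\beta|\le C\operatorname{tr}\Sigma\le C\eta^4$.

At a calm step, every action in $I_s$ has posterior expected regret $\beta$. Since $x_s(\vartheta)^\top Q_s(\vartheta)v=0$,
$$\beta=\mathbb E\big[(x_s(\vartheta)-x_s(m))^\top Q_s(\vartheta)v\mid\text{past}\big]=\operatorname{tr}(S_s\Sigma)+O(\eta^2\operatorname{tr}\Sigma).\tag{5}$$
Here $S_s$ is the symmetric part of $X_s^\top Q_s(\vartheta^\circ)(L_s-Y_s)$, so $\sum_sd^*(s)S_s=S$.

By telescoping, the expected regret of an episode has two parts. Each on-path step with $a\in I_s$ contributes $V_s^*(\theta)-Q_s(\vartheta)_{ab}$. A deviation contributes $V_s^*(\theta)$ minus the remaining return.

On path, the opponent's distribution is supported on $J_s$ and lies within $C\eta$ of $y^*_s$. So for small $\eta$, inequality (4) holds in $\theta$ against this opponent, with $2\kappa_1$ in place of $3\kappa_1$. Set aside the $\bar k$ term and one $\kappa_1$ for each deviation. Let $\alpha$ be the mass of $x$ outside $I_s$.

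A calm step then contributes at least $(1-\alpha)\beta+\kappa_1\alpha\ge\beta$.

For a punishing step, put $u=x_{I_s}-(1-\alpha)x_s^*$. By (F1), the vector $Q_s(\vartheta^\circ)^\top u$ has $y_s^*$-mean zero and norm at least $\kappa|u|$. Its least entry is therefore at most $-\kappa|u|$. Since $\eta<|u|+C\alpha$, the step contributes at least
$$\eta(\kappa|u|-C\eta^2)+\kappa_1\alpha\ge\kappa\eta^2.$$

Call an episode *irregular* if it contains a deviation or a punishing step. Let $D$ count the irregular episodes and $N(e)$ the plays of $e$. We have shown that, for $K\ge K_0$,
$$c_0\ell\ \ge\ c'\,\mathbb E\sum_eN(e)\bar k(e)+\mathbb E\sum_{\text{calm steps}}\beta+\kappa\eta^2\,\mathbb ED.\tag{6}$$

### 5.3 Third Step: The Two Costs Add

**Lemma 8.** *If $c'>0$ and $\eta$ is small, then $\mathbb E\sum_eN(e)\bar k(e)\ge(1-o(1))\ell-C\eta^3\mathbb ED$.*

**Lemma 9.** *For every $\zeta>0$ and all sufficiently small $\eta$, $\ \mathbb E\sum_{\rm calm}\beta\ge(c_{\rm mix}-\zeta-o(1))\ell-C\eta^3\mathbb ED$.*

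Insert both lemmas in (6). For small $\eta$ the total coefficient of $\mathbb ED$ is nonnegative, so $c_0\ge c'+c_{\rm mix}-\zeta$. Letting $c'\uparrow c_{\exp}$ and $\zeta\downarrow0$ proves Theorem 2. ∎

**Connection with the minimal gap.** For centrally controlled players, [1] uses the least nonzero equilibrium gap $\mathrm{gap}^+_{\min}=\min\{|V^*_s-Q^*(s,a)|>0\}$. This quantity cannot bound the regret against an uncontrolled opponent.

**Proposition 1.** *For every $\zeta\in(0,1/10]$, there is a positive-measure set of turn-based games with $H=2$ and three nonterminal states on which $\mathrm{gap}^+_{\min}\ge1/8$ and $c_{\exp}\ge1/(40\zeta)$.*

*Proof.* The learner moves left or right, with mean reward $1/2$ either way. On the left, the opponent has one action, of mean $1/2$. On the right she has a harsh reply of mean $1/4$ and a mild reply of mean $1/2-\zeta$. Allow every mean to vary by $\zeta/8$. Both nonzero gaps are at least $1/8$.

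The mild reply is an optimal policy, and moving right against it costs at least $\zeta/2$. Raising both replies to $1/2+\zeta$ gives an alternative whose divergence on the mild reply is at most $20\zeta^2$. The ratio is therefore at least $1/(40\zeta)$. ∎

## 6 Conclusion

For almost every tabular zero-sum Markov game with Bernoulli rewards, the optimal regret against an arbitrary opponent is $(c_{\exp}+c_{\rm mix})\log K$. It remains open to find the constant for degenerate games, to attain it in polynomial time, and to extend it to function approximation.

## A Proof of Lemma 1

Fix all parameters except the mean rewards at $s$. A stage matrix at a history ending in $s$ is a submatrix of those rewards plus a fixed matrix. So (F1) and Fubini's theorem give uniqueness almost everywhere.

Near a game with this uniqueness property, and within its face, each path is constant and each $V_R$ is smooth. Iterating $dv=x^\top(dQ)y$ shows that $\partial V_R/\partial r_e$ is the equilibrium probability of playing $e$. If $R$ and $R'$ have different paths, $V_R-V_{R'}$ thus has nonzero gradient, and its zero set is null.

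Finally, take a pair of optimal policies and a history it reaches with positive probability. The continuations form an equilibrium of the subgame, so each guarantees the subgame's value. Their first mixed actions are therefore optimal in the stage matrix, and hence equal its unique equilibrium. ∎

## B Proof of Lemma 2

We first show that $U^\top$ is injective. Given $w\ne0$, take $s$ in the earliest layer with $w_s\neq0$. Let $\xi$ change only the rewards at $s$, by the matrix $\mathbf 1w_s^\top$. This affects the equilibrium only at $s$ and in earlier layers. Differentiating $x_s^\top Q_sw_s=0$ gives $w^\top U\xi=-d^*(s)\sum_bw_s(b)^2\ne0$.

The claims are invariant under linear changes of coordinates, so assume that $\mathcal I$ and $\mathcal J$ are identity matrices. Then
$$M=\begin{pmatrix}A&U^\top/2\\U/2&0\end{pmatrix}.$$
Let $\mathcal V$ be the span of the eigenvectors with nonnegative eigenvalues. If $(0,w)\in\mathcal V$, then $M(0,w)=0$ forces $(0,w)\in\ker M$, so $w=0$. The form $M$ vanishes on the $p$-dimensional subspace $\{w=Y\xi\}$. This subspace meets the negative eigenspace trivially, so $\dim\mathcal V\ge p$.

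Hence $\mathcal V$ is the graph of a linear map $L$. The number of negative eigenvalues is constant in $\vartheta$, so $L$ is continuous.

Put $E=\binom{\mathrm{Id}}{L}$, so that $E^\top E=\Sigma_*^{-1}$. Invariance of $\mathcal V$ gives $ME=EB$, where $B=A+U^\top L/2$, $\ U=2LB$ and $\operatorname{tr}B=c_{\rm mix}$. Thus $S=E^\top ME=\Sigma_*^{-1}B\succeq0$ and $\operatorname{tr}(S\Sigma_*)=c_{\rm mix}$.

The first identity in (1) follows from $\xi^\top S\xi=\xi^\top(A+L^\top U)\xi$. For the second, note that
$$(F,\ U^\top)=2S\cdot\Sigma_*E^\top+2\varepsilon\,(\mathrm{Id},\ 0).$$
For $\Lambda=\Lambda_1+\Lambda_2\succ0$ with $\Lambda_i\succeq0$, Cauchy–Schwarz gives
$$|\Lambda_1z_1+\Lambda_2z_2|^2_{\Lambda^{-1}}\le z_1^\top\Lambda_1z_1+z_2^\top\Lambda_2z_2.$$
Apply this to each column, with $\Lambda_1=2S$ and $\Lambda_2=2\varepsilon\,\mathrm{Id}$. The half-trace in (1) is then at most $\operatorname{tr}(E\Sigma_*S\Sigma_*E^\top)+p\varepsilon=c_{\rm mix}+p\varepsilon$. ∎

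## C Proofs of Lemmas 3 and 4

**Lemma 3.** If $b$ is unsafe at $s$, then some $(s,a,b)$ lies outside $\mathcal K$ or has an unsafe successor. At an unsafe state all actions are unsafe. So after an unsafe action, $\pi^{\rm u}$ plays a triple outside $\mathcal K$ with probability at least $\kappa$.

Under $(\pi^{\rm u},\nu)$, an unsafe action therefore occurs with probability at most $C\eta_0$. The same holds under every $(\pi,\nu)$, whose law has bounded density with respect to that of $(\pi^{\rm u},\nu)$. For small $\eta_0$, this forces $s_1$ to be safe.

Replacing unsafe actions by safe ones gives $V^*\le V_{R(\mathcal K)}\le V^*+C\eta_0$. There are finitely many restrictions, so $V_{R(\mathcal K)}=V^*$ for small $\eta_0$. Genericity identifies the path. ∎

**Lemma 4.** Let $\nu_t$ be the opponent's policy in episode $t$, and let $\bar\nu$ be the average of these policies. The vector $\hat u_t$ has conditional mean $u_t=(V^{i,\nu_t})_{i\in\Pi}$ and second moment at most $C/\gamma$. Hence $\mathbb E|\sum_t(\hat u_t-u_t)|\le C\sqrt{n_1/\gamma}$, and (F2) gives
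$$\mathbb E\,\mathrm{Reg}_A\le H\gamma n_1+C\sqrt{n_1/\gamma}-n_1\,\mathbb E\big[\max_\pi V^{\pi,\bar\nu}-V^*\big].$$
The first two terms are $o(\ell)$, and the bracket is nonnegative.

The number of exploratory plays of $e$ differs from $\gamma n_1d^{\pi^{\rm u},\bar\nu}(e)$ by a martingale of variance at most $\gamma n_1$. By Chebyshev's inequality, all these differences are at most $n_0$ except with probability $C\ell^{-0.85}$. Every unknown triple then has $d^{\pi^{\rm u},\bar\nu}(e)\le2n_0/(\gamma n_1)\le\eta_0$.

If in addition the estimates are accurate and the bracket is at most $\eta_0$, then Lemma 3 and (F1) give $\hat{\mathcal E}=\mathcal E^*$. So the bracket has mean at least $\eta_0(\mathbb P(\mathcal W)-C\ell^{-0.85})$. Since $n_1\ell^{-0.85}=o(\ell)$, the lemma follows. ∎

## D Proof of Lemma 5

**Finiteness.** Fix a small $\eta_1>0$. Suppose $\nu$ is optimal, $\theta'\in\mathrm{Alt}(\theta)$, and $\sum_ed^{\pi^{\rm u},\nu}(e)k_{\theta'}(e)<\eta_0\eta_1$. Lemma 3 applies to $\mathcal K=\{e:k_{\theta'}(e)\le\eta_1\}$, so $R=R(\mathcal K)$ has value $V^*$ and path $\mathcal E^*$.

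By Pinsker's inequality and backward induction, the stage matrices of $R$ at safe states change by at most $C\sqrt{\eta_1}$ when $\theta$ is replaced by $\theta'$. Now use backward induction on the path states. The $I_s\times J_s$ block is unchanged, and for small $\eta_1$ the other actions remain strictly worse. So the value is unchanged.

This gives $V^*(\theta')\le V_R(\theta')=V^*(\theta)$, a contradiction. Hence $\mathrm{Info}(\pi^{\rm u},\nu)\ge\eta_0\eta_1$ and $c_{\exp}\le H/(\eta_0\eta_1)$.

**A uniform margin.** Assume $\widehat{\rm Alt}\neq\emptyset$, since otherwise the phase is skipped. Resetting any $\theta'\in\widehat{\rm Alt}$ to $\theta$ on $\mathcal E^*$ changes its value by $O(\rho)=o(\varepsilon)$. The result is a game $\theta''\in\mathrm{Alt}(\theta)$ with $k_{\theta''}\le k_{\theta'}$.

Put $\lambda_*=c_{\exp}+\delta$. Define $\mathrm{Info}_T$ like $\mathrm{Info}$, with $\min\{k_{\theta'},T\}$ in place of $k_{\theta'}$. It is Lipschitz in $\nu$ and nondecreasing in $T$. For fixed $(\pi,\nu)$ it equals $\mathrm{Info}$ once $T$ is large.

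For every $\nu$ there are $\pi,T$ with $\Delta(\pi,\nu)<\lambda_*\mathrm{Info}_T(\pi,\nu)$. If $\nu$ is optimal, this follows from the definition of $c_{\exp}$. Otherwise a best response has $\Delta<0$. By compactness there are fixed $q,T>0$ such that
$$\forall\nu\ \exists\pi:\qquad\Delta(\pi,\nu)\le\lambda_*\mathrm{Info}_T(\pi,\nu)-q.\tag{7}$$

**Feasibility of (2).** Suppose all estimates so far are accurate. For known $e$, consider the mean evidence
$$\sum_op_e^{\hat\theta}(o)\big[\log p_e^{\hat\theta}(o)+g_{\theta'}(e,o)\big].$$
If $p_e^{\theta'}<\varepsilon$ somewhere on the support of $p_e^\theta$, this is at least $\kappa\log(1/\varepsilon)-C\ge T$. Otherwise it equals $\mathrm{KL}(p_e^{\hat\theta}\|p_e^{\theta'})=k_{\theta'}(e)+O(\rho\log(1/\varepsilon))$. In both cases it is nonnegative and at least $\min\{k_{\theta'}(e),T\}-o(1)$.

Let $h$ and $\hat h$ be the probabilities that $(\pi,\nu)$ plays an unknown triple under $\theta$ and $\hat\theta$. Couple the two games until the first unknown triple. This gives $|h-\hat h|\le C\rho$, and bounds the total variation distance between the episode laws by $C(\rho+\hat h)$. So for all $g\in\mathcal C$,
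$$\mathbb E_{\hat\theta}^{\pi,\nu}z(g)\ge\max\{0,\ \mathrm{Info}_T(\pi,\nu)-C\hat h-o(1)\}.$$

By (7), for every $\nu$ some $\pi$ makes the expectation in (2), with $\lambda=\lambda_*$, at most $-q+o(1)\le-\varepsilon$. This expectation is bilinear. By the minimax theorem one $\pi$ works for all $\nu$, so the algorithm chooses $\lambda\le\lambda_*$.

**Summation.** Mean evidence is nonnegative, so the chosen policy also satisfies (2) with $\lambda_*$. Transfer this inequality to $\theta$, using $|z|\le C\log(1/\varepsilon)$ and $\rho=o(\varepsilon^2)$:
$$\Delta(\pi_t,\nu_t)\le\lambda_*\mathbb E[z_t(g_t)\mid\text{past}]+Ch_t/\varepsilon-\varepsilon/2.$$
Sum until the phase ends or an inaccurate estimate appears. We bound the three terms in turn.

- By (F2) and the stopping rule, $\sum_tz_t(g_t)\le\ell+C\sqrt{n_2}\log^2(1/\varepsilon)=\ell+o(\ell)$.
- At most $Cn_0$ episodes play an unknown triple, so $\mathbb E\sum_th_t/\varepsilon=o(\ell)$.
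- With accurate estimates, an abort occurs only after $n_2$ episodes, and $\varepsilon n_2/2\ge\ell/\varepsilon$.

Inaccurate estimates add at most $Cn_2\exp(-\ell^{0.02})=o(1)$ to the bound. ∎

## E Proof of Lemma 6

Before an exit, the learner plays within $C\varepsilon^2$ of the equilibrium of the true game restricted to $\hat{\mathcal E}$. Each episode thus has expected return at least $W-C\varepsilon^2-H\,\mathbb P(\text{exit})$. This proves (a).

For (b), let $\vartheta^*$ be the true path parameter. Put $Q_s^*=Q_s(\vartheta^*)$ and $\xi=\vartheta-\vartheta^*=O(\rho)$. By telescoping, the expected regret splits into three parts: exits with their continuations, the bets at update steps, and the *base regret* $\sum(x_s^*-x_s(\vartheta))^\top Q_s^*\mathbf 1_b$ over update steps.

**Exits.** By (F1), each exit step has expected regret at most $-\kappa$. EXP3 tuned for $n$ rounds has expected regret $O(\sqrt n)$ against each fixed arm, also under adaptive rewards [23]. Averaging over the pure policies in $x^*$ bounds the continuations' expected regret against the state values by $C\sqrt{\ell/\varepsilon}$. If a copy is used fewer than $n$ times, pad it with rounds against $y^*$, which cannot decrease this regret. So exits contribute at most $o(\ell)-\kappa\,\mathbb E[\#\text{exits}]$.

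**Bets.** Let $\Psi(m)=\int_{-\infty}^mf$, so that $\Psi(0)=K^{-2}$. Let $\iota=\mathbb 1\{b=j\}-\hat y_s(j)-2\varepsilon^2$ be a counter's increment before truncation. Since $\log f$ is $\varepsilon^2$-Lipschitz,
$$\Psi((m+\iota)_+)-\Psi(m)\le f(m)(\iota+\varepsilon^2)+K^{-2}\le f(m)\,u_{sj}^\top Q^*_s\mathbf 1_b+K^{-2}.$$
The bets therefore earn at least $\sum_{s,j}\Psi(m_{sj}^{\rm final})-o(1)$. A counter above $\ell/\varepsilon^3$ has $\Psi\ge\ell/\varepsilon-2\ell$. Exits and bets together contribute at most $o(\ell)-\kappa(\ell/\varepsilon)\mathbb P(\text{alarm})$.

**Base regret.** Use the potential $\frac t2|\xi|^2_\Lambda$, which starts at $O(t_0\rho^2)=o(\ell)$. The projection set contains $\vartheta^*$, so an update raises the potential by at most $\xi^\top G+G^\top\Lambda^{-1}G/(2t)$. Incrementing $t$ raises it by $\frac12|\xi|_\Lambda^2$. As the potential stays nonnegative,
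$$\mathbb E[\text{base regret}]\le o(\ell)+\mathbb E\Big[\sum_{\rm updates}\Big(\phi_e(\xi)+\frac{\sigma_e(\xi)}t\Big)+\sum_{\rm episodes}\tfrac12|\xi|^2_\Lambda\Big],\tag{8}$$
where
$$\phi_e(\xi)=(x_s^*-x_s(\vartheta))^\top Q_s^*\mathbf 1_b+\xi^\top\mathbb E[G\mid e],\qquad\sigma_e(\xi)=\tfrac12\mathbb E[G^\top\Lambda^{-1}G\mid e].$$

The first-order terms of $\phi_e$ cancel, so $\phi_e(0)=0$ and $\nabla\phi_e(0)=0$. Its derivatives up to order three are bounded. Also $0\le\sigma_e\le C/\varepsilon$ and $\sigma_e(\xi)=\sigma_e(0)+O(\rho/\varepsilon)$.

We average these functions under $d^*$. The first term of $\phi_e$ averages to zero. The mean score is $-\mathcal I_e\xi+O(|\xi|^2)$. Since $X_s(\vartheta)^\top Q_s(\vartheta)y_s(\vartheta)=0$,
$$(X_s(\vartheta)\xi)^\top Q_s(\vartheta)y_s^*=-(X_s\xi)^\top Q_s^*Y_s\xi+O(|\xi|^3).$$
At $\xi=0$ the two summands of $G$ are uncorrelated. Their $d^*$-weighted second moments are $F\mathcal IF^\top$ and $U^\top\mathcal J^{-1}U$. The matrices $A,U,\mathcal I,\mathcal J$ at $\hat\vartheta$ and $\vartheta^*$ differ by $O(\rho)$, so (1) gives
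$$\sum_ed^*(e)\phi_e(\xi)+\tfrac12|\xi|_\Lambda^2\le-\kappa\varepsilon|\xi|^2,\qquad\sum_ed^*(e)\sigma_e(0)\le c_{\rm mix}+o(1).\tag{9}$$

**The actual frequencies are close to $d^*$.** Split the phase into blocks of $\tau=\ell/\varepsilon^5$ episodes. Condition on the start of a block, with index $t$ and error $\xi$. Let $\chi$ be the probability that the phase ends in this block. Within the block, let $N(s)$ count the visits to $s$ not preceded by an exit in their episode, and let $N(s,b)$ and $N(e)$ count updates.

If the phase does not end, the counters and the number of exits are at most $\varepsilon^2\tau$. Hence $N(s,j)\le(\hat y_s(j)+2\varepsilon^2)N(s)+\varepsilon^2\tau$ for every $j\in J_s$. These counts sum to $N(s)$ minus the exits at $s$, so
$$|N(s,j)-y_s^*(j)N(s)|\le C\varepsilon^2\tau.$$
The learner's action is conditionally independent of $b$, with law within $C\varepsilon^2$ of $x^*_s$. Also $\mathbb EN(s')=\sum_eP_e(s')\mathbb EN(e)$. Induction over the layers gives
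$$|\mathbb EN(e)-\tau d^*(e)|\le C\tau(\varepsilon^2+\chi).\tag{10}$$

Within the block, the error moves by at most $\omega=C\tau/(\varepsilon t)$. Freezing it at $\xi$ changes each $\phi_e$ and $|\xi|_\Lambda^2$ by at most
$$C(|\xi|\omega+\omega^2)\le C(\varepsilon^2|\xi|^2+\omega^2/\varepsilon^2).$$
By (9) and (10), the block contributes to (8) at most
$$\tau\Big[(C\varepsilon^2-\kappa\varepsilon)|\xi|^2+\frac{C\omega^2}{\varepsilon^2}+\frac{c_{\rm mix}+o(1)}t\Big]+C\tau\chi\Big(\rho^2+\frac1{\varepsilon t_0}\Big).$$
The first term is nonpositive. The second sums over blocks to $O(\tau^2/(\varepsilon^4t_0))=o(\ell)$. The third sums to at most $(c_{\rm mix}+o(1))\ell$. The last sums to $o(\ell)$, because $\mathbb E\sum\chi\le1$. This proves the regret bound.

**The audit.** Apply the induction behind (10) to the first $\ell^2$ episodes, with Azuma's inequality in place of expectations. Except with probability $o(1)$, either an alarm occurs or every path triple receives at least $\kappa\ell^2$ samples. With accurate estimates, Hoeffding's inequality then shows that the audit fails with probability $o(1)$. ∎

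## F Proof of Lemma 7

A *single-deviation policy* follows $x^*$, except that at one history reachable in equilibrium it plays some $a\notin I_s$ and then a pure continuation. There are finitely many such policies. If $c'=0$, take $\nu^\circ=y^*$ and use (F1).

Otherwise choose $c''>c'$ and an optimal $\nu$ with $\Delta(\cdot,\nu)\ge c''\,\mathrm{Info}(\cdot,\nu)$. We first make every deviation strictly costly. Let $R$ restrict the opponent to the support of $\nu$ at each history, and let $\nu^R$ be her backward-induction policy in $R$. Then $V_R=V^*$, so $\nu^R$ is optimal in the original game.

The pair $(x^*,\nu)$ is optimal both in $R$ and in the original game. By Lemma 1, the stage equilibrium of $R$ is $(x_s^*,y_s^*)$ at every history reachable in equilibrium. By (F1), $\Delta(\pi,\nu^R)>0$ for each single-deviation policy $\pi$. Also $d^{\pi,\nu^R}\le Cd^{\pi,\nu}$, because $\nu^R$ uses only actions that $\nu$ uses.

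Put $\nu^\circ=(1-\alpha)\nu+\alpha\nu^R$. Then
$$\Delta(\cdot,\nu^\circ)\ge(1-\alpha)\Delta(\cdot,\nu),\qquad\mathrm{Info}(\cdot,\nu^\circ)\le(1+C\alpha)\mathrm{Info}(\cdot,\nu).$$
On the convex hull of the single-deviation policies we also have $\Delta(\cdot,\nu^\circ)>0$. For small $\alpha$, it follows that $\Delta(\cdot,\nu^\circ)>c'\,\mathrm{Info}(\cdot,\nu^\circ)$ on this hull.

By compactness, finitely many alternatives with finite divergences witness this inequality. The minimax theorem gives one convex combination $\bar k$ with $\Delta(\pi,\nu^\circ)>c'\sum_ed^{\pi,\nu^\circ}(e)\bar k(e)$ for all single-deviation $\pi$. Both sides come only from the part of the episode starting at the deviation. Divide by the probability of reaching it, and take $3\kappa_1$ to be the least margin. ∎

## G Proof of Lemma 8

Fix $\vartheta\in Z$ and an alternative $\theta^i=(\vartheta^\circ,\psi^i)$ from Lemma 7. Since $\theta$ is good, the algorithm is consistent at $\theta'=(\vartheta,\psi')$ for some $\psi'$ arbitrarily close to $\psi^i$ in its face. For small $\eta$ we can therefore arrange that
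$$V^*(\theta')\ge V^*(\theta)+\kappa,\qquad\mathrm{KL}(p_e^\theta\|p_e^{\theta'})\le k_{\theta^i}(e)+\eta^3\,\mathbb 1\{e\notin\mathcal E^*\}.$$

Let $\mathcal B$ be the event that fewer than $\ell^2$ deviations occur. In the game $\theta'$, consider the opponent who uses the insider strategy for $\vartheta$ through the episode of the $\ell^2$-th deviation, and plays optimally for $\theta'$ afterwards. The switch prevents later gains from offsetting earlier regret, and it does not change the probability of $\mathcal B$.

Before the switch, each episode has expected return at most $V^*(\theta)+C\eta+H\,\mathbb P(\text{deviation})$. Hence
$$K^{o(1)}\ge\mathrm{Regret}_K(\theta')\ge\tfrac\kappa2K\,\mathbb P_{\theta'}(\mathcal B)-C\ell^2,$$
so $\mathbb P_{\theta'}(\mathcal B)\le K^{-1+o(1)}$. By Markov's inequality, $\mathbb P_\theta(\mathcal B)\ge1-\mathbb E_\theta D/\ell^2$.

Now compare the laws of the whole interaction in $\theta$ and $\theta'$, against the same unswitched opponent. The chain rule and data processing give
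$$\sum_e\mathbb E_\theta N(e)\,\mathrm{KL}(p_e^\theta\|p_e^{\theta'})\ge\mathbb P_\theta(\mathcal B)\log\frac1{\mathbb P_{\theta'}(\mathcal B)}-\log2\ge(1-o(1))\ell-\frac{\mathbb E_\theta D}\ell.$$
At most $HD$ plays lie outside $\mathcal E^*$. So for every $\vartheta\in Z$,
$$\liminf_{K\to\infty}\ \frac1\ell\,\mathbb E_\theta\Big[\sum_eN(e)k_{\theta^i}(e)+(H+1)\eta^3D\Big]\ge1.$$
Apply Fatou's lemma over $\vartheta$ and average over $i$. ∎

## H Proof of Lemma 9

Let $\mathcal A_t$ be the public event that at most $\eta t$ of the episodes before $t$ are irregular. Let $q_t$ be the probability that episode $t$ is irregular, given $\vartheta$ and the past.

Couple episode $t$ with equilibrium play in $\theta^\circ$ until the first punishing step. This shows that their laws are within $C\eta+q_t$ in total variation. Apply Azuma's inequality to the outcome counts and to the number of irregular episodes. Except with probability $C\exp(-\kappa\eta^2t)$, on $\mathcal A_t$ the counts before episode $t$ satisfy
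$$N_t(e,o)=t\,d^*(e)\,p_e^{\theta^\circ}(o)+O(\eta t).\tag{11}$$
Here and below, $t$ exceeds a threshold that may depend on $\eta$ and $Z$ but not on $K$. Let $\Sigma$ be the posterior covariance at any fixed step of episode $t$.

**A moment bound.** For any estimator $\tilde\vartheta$, we have $\operatorname{tr}\Sigma\le\mathbb E[|\vartheta-\tilde\vartheta|^2\mid\text{past}]$. Use the empirical estimator from the first $\kappa t$ samples of each path triple, or $\vartheta^\circ$ if there are too few. By (11) and Jensen's inequality,
$$\mathbb E[(t\operatorname{tr}\Sigma)^2\mathbb 1_{\mathcal A_t}]\le C.\tag{12}$$

**The limit of the posterior.** We use a Bernstein–von Mises argument. Let $\mathcal L$ be the log-likelihood of the public past, as a function on the ball of radius $\eta^2$ about $\vartheta^\circ$. Only outcomes of path triples and the opponent's on-path actions depend on the parameter. Each contributes a term with bounded derivatives.

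A calm action $b$ contributes the Hessian
$$\frac{\nabla^2y_s(b)(\vartheta^\circ)}{y_s^*(b)}-\frac{L_{sb}^\top L_{sb}}{y_s^*(b)^2}+O(\eta^2),$$
where $L_{sb}$ is the corresponding row of $L$. The first term has $y_s^*$-mean zero, because $\sum_by_s(b)\equiv1$. So on $\mathcal A_t$, when (11) holds,
$$\nabla^2\mathcal L=-t(\mathcal I+L^\top\mathcal JL)+O(\eta t)$$
uniformly on the ball.

Center the posterior at the true $\vartheta$ and rescale it by $\sqrt t$. Its density is then proportional to
$$\mathbb 1\{u\in\sqrt t(Z-\vartheta)\}\ \exp\big(z^\top u-\tfrac12u^\top\Sigma_*^{-1}u+O(\eta|u|^2)\big),\qquad z=\nabla\mathcal L(\vartheta)/\sqrt t.$$
Consider any sequence of such densities along which $\eta\to0$, $z$ stays bounded, and the indicator tends to $1$ locally in $L^1$. Dominated convergence, along subsequences on which $z$ converges, shows that the covariances tend to $\Sigma_*$.

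The score is a martingale with bounded increments, so $\mathbb E|z|^2\le C$. By Lebesgue's density theorem, for fixed $Z$ the indicator tends to $1$ locally in $L^1$ as $t\to\infty$, for almost every $\vartheta\in Z$. Combine these facts with (12) and Cauchy–Schwarz. For each $\zeta'>0$, all small $\eta$ and all large $t$, uniformly in $K$, we get
$$\mathbb E\big[|t\Sigma-\Sigma_*|\,\mathbb 1_{\mathcal A_t}\big]\le\zeta'.\tag{13}$$

**Summation.** Episode $t$ has a calm step at $s$ with conditional probability $d^*(s)+O(\eta+q_t)$. By (5), (13) and $\operatorname{tr}(S\Sigma_*)=c_{\rm mix}$, the expected sum of $\beta$ over its calm steps is at least
$$\frac{c_{\rm mix}-C(\zeta'+\eta)-C\,\mathbb P(\mathcal A_t^c)-C\,\mathbb Eq_t}{t}-C\eta^4\,\mathbb P(\mathcal A_t^c).$$
The event $\mathcal A_t$ can fail only for $t<D/\eta$. The sum of $1/t$ over the irregular episodes is at most $1+\log(1+D)$. Summing over $t\le K$ therefore gives
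$$\mathbb E\sum_{\rm calm}\beta\ge\big(c_{\rm mix}-C(\zeta'+\eta)\big)\ell-C\,\mathbb E\log(1+D/\eta)-C\eta^3\mathbb ED-O(1).$$
Finally, $\log(1+D/\eta)\le\eta^3D+O(1)$ for fixed $\eta$. Choosing $\zeta'$ and then $\eta$ small completes the proof. ∎
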